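# The Price of Forward-Only Sampling in Directed Laplacian Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much accuracy is lost when the Chung Laplacian representation of a Markov chain is learned without the time-reversed kernel. The recent DALLO objective uses that kernel to discount without moving the eigenvectors, but simulators usually run only forward. Consider an $n$-state chain with Chung eigenvalues $\lambda_k\le a$ and $\lambda_{k+1}\ge b$, where $k\ge2$ and $2a\le b\le1$. A learner selects from a finite list of bounded orthonormal feature maps, one of which approximates the bottom $k$-dimensional eigenspace with mean squared error $\varepsilon^2$. DALLO's sampler achieves error $O(\varepsilon^2)$. With stationary samples and forward transitions alone, the minimax error is

$$\Theta\Big(\varepsilon^2+\min\Big\{1,\ \frac{\varepsilon^2}{b},\ \frac{\varepsilon\sqrt a}{b},\ \frac{a}{b^{3/2}}\Big\}\Big),$$

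with constants independent of all parameters, including $k$. This holds for large $n$ and for every query budget between a threshold independent of $n$ and order $bn/(k\log n)$. The lower bound covers adaptive learners that can restart from any state. Ordinary forward geometric sampling, with a tuned discount, attains the rate.

## 1 Introduction

Laplacian representations in reinforcement learning are trained by minimizing an energy estimated from pairs of states (Wu et al., 2019; Gomez et al., 2024). Separating the two states by a geometric number of steps widens small spectral gaps. Anonymous (2027) shows that on a non-reversible chain this also changes the target eigenvectors. Their objective, DALLO, restores the Chung eigenvectors by mixing forward and time-reversed steps. Reverse steps come from looking up a state's predecessors in a replay buffer, which requires the buffer to contain that state already.

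We ask whether any forward-only method can obtain the same benefit. Unbiasedness is not the issue, since one-step sampling already has the correct target. The benefit of discounting appears when the features cannot represent the eigenvectors exactly. An approximation error $\varepsilon^2$ can grow to order $\varepsilon^2/\lambda_{k+1}$ under the one-step objective. Under DALLO's objective it stays of order $\varepsilon^2$, provided $\lambda_{k+1}\ge2\lambda_k$.

We find the best error available without reverse steps, up to universal constants, for selection from a finite list and query budgets below about $n/\log n$. It lies between these two rates and has a threshold at $\lambda_k\approx\lambda_{k+1}^{3/2}$. Well below the threshold, forward sampling has vanishing excess error. At the threshold, there are chains on which DALLO's error tends to zero while every forward learner within the budget has constant error. The forward sampler that DALLO replaces turns out to be minimax optimal among forward methods, once its discount is tuned. The budget in the lower bound cannot be raised by more than a logarithmic factor in $n$ when the other parameters are fixed.

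## 2 Related Work

**Laplacian representations and misspecification.** Anonymous (2027, Proposition 4) gives a condition under which forward discounting changes the minimizing subspace for small discounts, without bounding the change. Giorgi et al. (2026) convert excess one-step energy into subspace error. We use the same comparison for the one-step rate and for DALLO. Mou et al. (2020) and Amortila et al. (2023) determine optimal approximation factors for value estimation from independent transitions. We know of no earlier lower bound for misspecified Chung eigenvectors under adaptive forward access.

**Spectral gaps and rounding.** Kwok et al. (2013) approximate low-energy functions by step functions and bound the conductance by $O(k)\lambda_2/\sqrt{\lambda_k}$. The square root in our Theorem 1 has the same origin, and we borrow their use of Lipschitz images of eigenvectors as test functions. Lee et al. (2014) and Peng et al. (2015) round the multidimensional spectral embedding. We prove the rounding statement that we need, which has no dependence on $k$. Theorem 1 resembles the Markov type inequality of Ball (1992), which assumes reversibility.

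**One-directional access.** Czumaj et al. (2016) and Peng & Wang (2023) compare outgoing-edge and bidirectional queries for testing bounded-degree digraphs. Our indistinguishability lemma uses the Poisson moment-matching method of Valiant & Valiant (2011), Wu & Yang (2016), and Jiao et al. (2018). Our contribution is a family of chains in which the hidden quantity moves the Chung eigenvectors, together with a matching forward upper bound.

## 3 Background

**Setting.** Let $P$ be an ergodic chain on $n$ states with stationary distribution $d$. Norms, adjoints and projections of functions are taken in $L^2(d)$. The time reversal $P^{\rm rev}$ is the adjoint of $P$. In stationary-weighted coordinates, the Laplacian of Chung (2005) is

$$L=I-P_{\rm alt},\qquad P_{\rm alt}=\tfrac12(P+P^{\rm rev}).$$

It has orthonormal eigenvectors $u_1=\mathbf 1,u_2,\dots,u_n$ with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2$. The target is $U=\mathrm{span}\{u_1,\dots,u_k\}$, with projector $\Pi$. For $k$-dimensional subspaces $V,V'$, define

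$$\rho(V,V')^2=\tfrac12\|\Pi_V-\Pi_{V'}\|_{\rm HS}^2=\sum_{i=1}^k\mathrm{dist}(f_i,V')^2,\qquad \mathrm{err}(V)=\frac{\rho(V,U)^2}{k},$$

where $(f_i)$ is any orthonormal basis of $V$. The function $\rho$ is a metric, and $\mathrm{err}(V)\in[0,1]$ is the mean squared sine of the principal angles between $V$ and $U$.

**Sampled energies.** For a stationary forward trajectory $(s_t)$, let

$$\mathcal E_t(f)=\tfrac12\mathbb E\big[(f(s_t)-f(s_0))^2\big],\qquad \mathcal E(f)=\mathcal E_1(f)=\langle f,Lf\rangle.$$

A discount $\gamma\in[0,1)$ defines the horizon $H=1/(1-\gamma)$ and a lag $K$ with $\Pr(K=t)=(1-\gamma)\gamma^{t-1}$ for $t\ge1$. Then $\mathbb EK=H$ and $\mathbb EK^2\le2H^2$.

The *forward sampler* takes $K$ steps of $P$ from a stationary state. Its energy $\mathbb E_K\mathcal E_K(f)$ is the quadratic form of $\widehat L$, the self-adjoint part of $I-(1-\gamma)P(I-\gamma P)^{-1}$. The *DALLO sampler* takes $K$ steps of $P_{\rm alt}$, and its energy is the quadratic form of

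$$\widetilde L=h(L),\qquad h(\lambda)=\frac{H\lambda}{1+(H-1)\lambda}$$

(Anonymous, 2027, Corollary 1 and Proposition 5). For a subspace $V$, write $\widehat{\mathcal E}(V)=k^{-1}\mathrm{tr}(\Pi_V\widehat L)$ and $\widetilde{\mathcal E}(V)=k^{-1}\mathrm{tr}(\Pi_V\widetilde L)$.

**The learning problem.** Fix $k\ge2$, $0<2a\le b\le1$, and $0<\varepsilon\le1$. An instance consists of a chain and a finite list $\mathcal F$ of $k$-dimensional subspaces, each given by an orthonormal basis. Let $M$ bound the absolute values of all these basis functions. The instance is *admissible* if

$$\lambda_k\le a,\qquad \lambda_{k+1}\ge b,\qquad \min_{V\in\mathcal F}\mathrm{err}(V)\le\varepsilon^2.$$

A learner knows the state set, $\mathcal F$, and $k,a,b,\varepsilon$. It is not given $P$ or $d$. A *stationary query* returns $s\sim d$. A *forward* or *reverse query* at any chosen state $s$ returns a fresh draw from $P(s,\cdot)$ or $P^{\rm rev}(s,\cdot)$, respectively.

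A *forward learner* makes only stationary and forward queries, possibly adaptively. A learner outputs a $k$-dimensional subspace $\hat V$, and it is *proper* if $\hat V\in\mathcal F$. Our rates are expressed through

$$\Delta=\min\Big\{1,\ \frac{\varepsilon^2}{b},\ \frac{\varepsilon\sqrt a}{b},\ \frac{a}{b^{3/2}}\Big\}.$$

## 4 The Limits of Forward Sampling

### 4.1 The forward energy of the Chung eigenvectors

On a non-reversible chain, $\mathcal E_t(f)$ can grow quadratically in $t$, as it does on a directed cycle. For the bottom eigenvectors, quadratic growth must stop after about $\lambda_{k+1}^{-1/2}$ steps.

**Theorem 1.** *For every ergodic chain, every $1\le k<n$, and every integer $t\ge1$,*

$$\sum_{i=1}^k\mathcal E_t(u_i)\le t\,\min\Big\{t,\ \frac{300}{\sqrt{\lambda_{k+1}}}\Big\}\sum_{i=1}^k\lambda_i.$$

The proof appears in Appendix A. If $\lambda_k\le a$ and $\lambda_{k+1}\ge b$, averaging over the lag gives

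$$\widehat{\mathcal E}(U)\le aH\min\{2H,\ 300/\sqrt b\}.\tag{1}$$

The next lemma relates forward energy to subspace error.

**Lemma 1.** *If $\lambda_{k+1}\ge b$ and $1\le H\le1/b$, then every $k$-dimensional $V$ satisfies*

$$\tfrac12Hb\cdot\mathrm{err}(V)\le\widehat{\mathcal E}(V)\le2\widehat{\mathcal E}(U)+4\,\mathrm{err}(V).$$

A bottom eigenspace of $\widehat L$ has forward energy at most $\widehat{\mathcal E}(U)$. Equation (1) and Lemma 1 therefore bound the bias identified by Anonymous (2027).

**Corollary 1.** *If $\lambda_k<\lambda_{k+1}$ and $1\le H\le1/\lambda_{k+1}$, every bottom $k$-dimensional eigenspace of $\widehat L$ has error at most $600\,\lambda_k/\lambda_{k+1}^{3/2}$.*

### 4.2 Recovery guarantees

Each learner below draws independent pairs from one sampler and selects the member of $\mathcal F$ with the smallest empirical energy. Let $N_0=CM^4b^{-3}\varepsilon^{-4}\log(2|\mathcal F|)$, where $C$ is a sufficiently large universal constant.

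**Theorem 2.** *On every admissible instance, each of the following holds with probability at least $0.9$.*

1. *The DALLO sampler with $H=1/b$ achieves $\mathrm{err}(\hat V)\le12\varepsilon^2$ using at most $N_0$ queries.*
2. *The forward sampler with the horizon in Table 1 achieves $\mathrm{err}(\hat V)\le10\varepsilon^2+1200\Delta$ using at most $N_0$ queries.*
3. *A proper forward learner achieves $\mathrm{err}(\hat V)\le12\varepsilon^2$ using at most $nN_0$ queries.*

Table 1: The horizon for forward sampling in each regime.

| Regime | Horizon $H$ | $\Delta$, before capping at 1 |
|---|---|---|
| $\varepsilon^2\le a$ | $1$ | $\varepsilon^2/b$ |
| $a<\varepsilon^2\le a/b$ | $\varepsilon/\sqrt a$ | $\varepsilon\sqrt a/b$ |
| $a/b<\varepsilon^2$ | $1/b$ | $a/b^{3/2}$ |

Lemma 1 and Theorem 2 are proved in Appendix B.

### 4.3 A hard family of chains

We specify a chain by its stationary flow $J(s,s')=d(s)P(s,s')$. The *core chain* has three hub states $1,2,3$ and parameters $T,m,\phi,\mu$.

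For each ordered pair $(x,y)\in\{(1,2),(2,1),(2,3),(3,2)\}$, there is a *bundle* of $2m$ *lanes*. Each lane is a directed path of $T$ states. The bundle has an *entry pair* $(p,q)$ of probability vectors on its lanes. The first state of lane $i$ receives flow $\phi p_i$ from hub $x$ and flow $\phi q_i$ from hub $y$. The combined flow runs along the lane and exits to $y$.

We require each lane to be either *shared*, meaning $p_i=q_i>0$, or *private*, meaning that exactly one of $p_i,q_i$ is positive. An entry pair is *slow* if its shared lanes have $p$-mass at most $1/T$. It is *fast* if they have $p$-mass at least $1/2$.

Let the region $R_y$ consist of hub $y$ and all lanes that exit to it. Add self-loops at the hubs so that

$$d(R_2)=\mu,\qquad d(R_1)=d(R_3)=(1-\mu)/2.$$

Flow is conserved at every state. Let $W$ be the span of the three region indicators. For $\sigma\in\{1,3\}$, let $V_\sigma=\mathrm{span}\{\mathbf 1,\mathbf 1_{R_\sigma}\}$.

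A forward walker spends $T$ steps in a lane whether the lane is shared or private. The Chung energy instead treats flows as conductances. A private lane from $x$ to $y$ is a long resistor, whereas a shared lane connects the hubs through its first state. The eigenvector $u_2$ therefore groups the middle region with the neighbor joined to it by fast bundles.

**Lemma 2.** *Let $T\ge6000$, $8bT^2\le1$, $0<\mu\le1/8$, and $\phi=16b\mu$. The core chain is well defined and ergodic, and each hub carries at least half the mass of its region. If the two bundles between hubs $\sigma$ and $2$ are slow and the other two are fast, then*

$$\lambda_2\le\frac{10\phi}{T},\qquad\lambda_3\ge b,\qquad\mathrm{dist}(u_2,W)^2\le20\phi T,\qquad\mathrm{dist}(u_2,V_\sigma)^2\le\frac{\mu}{36}.$$

Forward queries reveal only samples from the entry pairs, and such samples cannot separate slow from fast.

**Lemma 3.** *There is a universal $c_1>0$ with the following property. For each integer $T\ge2$, there are priors $\mathsf S_m,\mathsf F_m$ on entry pairs such that, as $m\to\infty$:*

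1. *A draw from $\mathsf S_m$ is slow, and a draw from $\mathsf F_m$ is fast, with probability $1-o(1)$.*
2. *For $N\le c_1m/(T\log m)$, the joint law of $N$ independent samples from each of $p$ and $q$ differs between the two priors by $o(1)$ in total variation.*

### 4.4 The lower bound

**Theorem 3.** *There are universal constants $b_0,c>0$ with the following property. Let $b\le b_0$ and $n\ge n_0(k,a,b,\varepsilon)$. For every forward learner, proper or not, that makes at most $cbn/(k\log n)$ queries, there is an admissible instance with at most $n$ states on which*

$$\Pr\big(\mathrm{err}(\hat V)\ge c\Delta\big)\ge\tfrac13.$$

*The instance has $|\mathcal F|\le5/\varepsilon$ and $M^2\le k/(c\Delta)$.*

For proper learners, the restriction $b\le b_0$ can be removed and the two bounds meet.

**Corollary 2.** *Fix $k,a,b,\varepsilon$ as in Section 3, and sufficiently large bounds on $M$ and $|\mathcal F|$. Let $n$ be sufficiently large and let $N_0\le N\le cbn/(k\log n)$. Consider the smallest error that a proper learner with $N$ queries can guarantee, with probability $0.9$, on all admissible instances with at most $n$ states that obey these bounds. Up to universal constant factors, it is $\varepsilon^2+\Delta$ for forward learners and $\varepsilon^2$ when reverse queries are allowed.*

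The proofs appear in Appendix C.

## 5 Consequences

The following statements concern proper learners with the budgets of Corollary 2.

**A constant eigenvalue ratio.** If $a=b/2$, then $\Delta$ is of order $\min\{1,\varepsilon^2/b\}$. One-step sampling is already optimal, and no forward multi-step scheme improves its worst-case rate. At $\varepsilon^2=b$, DALLO has error $O(b)$ while forward learners have constant error.

**The exponent 3/2.** If $a=o(b^{3/2})$, then $\Delta\to0$ for every $\varepsilon$. If $a=b^{3/2}$ and $\varepsilon^2=\sqrt b$, then $\Delta=1$. In the second case, as $b\to0$, the eigenvalue ratio diverges and DALLO's error vanishes, yet forward learning fails. This also shows that the power of $\lambda_{k+1}$ in Theorem 1 is optimal, because any improvement would carry through the proof of Theorem 2.

**When reverse steps can be dropped.** As $b,\varepsilon\to0$, forward learners match DALLO's rate exactly when $a=O(\varepsilon^2b^{3/2})$.

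## 6 Conclusion

The reverse kernel provides an accuracy that forward queries cannot reproduce in the worst case until their number is nearly linear in the size of the state space. Below that scale, the loss is the term $\Delta$, and tuned forward discounting is the best available substitute.

Our upper bounds concern empirical energy minimization over orthonormal candidates with known $a,b,\varepsilon$. They do not analyze neural-network training. Corollary 1 covers only horizons up to $1/\lambda_{k+1}$. The lower bound uses the fact that stationary probabilities are unknown. We have not optimized the constants, and $b_0$ in particular is very small.

## A The forward energy inequality

In this appendix, $b=\lambda_{k+1}$ and $\Sigma=\sum_{i\le k}\lambda_i$. Let $F(s)=(u_1(s),\dots,u_k(s))$ and $\Pi(s,x)=F(s)\cdot F(x)$. Since $u_1=\mathbf 1$, $F$ never vanishes.

### A.1 Rounding the projector

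**Lemma 4.** *For independent $s,x\sim d$,*

$$\mathbb E\,\mathrm{dist}\big(\Pi(s,x),\{0,\Pi(x,x)\}\big)^2\le12\Sigma/b.$$

*Proof.* For a pair $(s,x)$, write

$$y=F(s),\quad z=F(x),\quad w=y\cdot z,\quad S=|y|^2+|z|^2,\quad\theta=|y-z|^2/S.$$

Then $2w/S=1-\theta$. The kernel

$$\Gamma(s,x)=\frac{2w^2}{S}=2w^2\int_0^\infty e^{-t|y|^2}e^{-t|z|^2}\,dt$$

is positive semidefinite by the Schur product theorem. Factor it as $\Gamma(s,x)=\sum_jg_j(s)g_j(x)$. Then $\sum_jg_j(s)^2=|y|^2$, and

$$\sum_j\big(g_j(s)-g_j(x)\big)^2=S-\frac{4w^2}{S}=\frac{|y-z|^2|y+z|^2}{S}\le2|y-z|^2.$$

Hence $\sum_j\mathcal E(g_j)\le2\Sigma$. Since $L\succeq b(I-\Pi)$,

$$\sum_j\|g_j\|^2-\sum_j\langle g_j,\Pi g_j\rangle\le2\Sigma/b.$$

The first sum equals $k$, which also equals $\mathbb Ew^2$ by orthonormality. The second equals $\mathbb E[w\,\Gamma(s,x)]=\mathbb E[w^2(1-\theta)]$. Therefore $\mathbb E[\theta w^2]\le2\Sigma/b$.

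It remains to show that $\mathrm{dist}(w,\{0,|z|^2\})^2\le6\theta w^2$. If $\theta\ge1/6$, then $w^2\le6\theta w^2$. If $\theta<1/6$, then

$$(w-|z|^2)^2\le|y-z|^2|z|^2\le\theta S^2=\frac{4\theta w^2}{(1-\theta)^2}\le6\theta w^2.\qquad\square$$

### A.2 Proof of Theorem 1

*Proof.* For a map $A$ from states to $L^2(d)$, set $\delta_t(A)^2=\mathbb E\|A(s_t)-A(s_0)\|^2$. Let $A(s)=\Pi(s,\cdot)$. Orthonormality gives $\|A(s)-A(s')\|=|F(s)-F(s')|$, so

$$\delta_t(A)^2=2\sum_{i\le k}\mathcal E_t(u_i).$$

Minkowski's inequality and stationarity give $\delta_t(A)\le t\,\delta_1(A)=t\sqrt{2\Sigma}$. This proves the bound $t^2\Sigma$, and hence the theorem for $t\le b^{-1/2}$.

Let $G(s)(x)$ be a point of $\{0,\Pi(x,x)\}$ nearest to $\Pi(s,x)$. By Lemma 4, for every $t$,

$$|\delta_t(A)-\delta_t(G)|\le2\sqrt{12\Sigma/b}\le7\sqrt{\Sigma/b}.$$

Each coordinate of $G$ takes at most two values. Thus the *squared* distance $\|G(s)-G(s')\|^2$ satisfies the triangle inequality, and $\delta_t(G)^2$ is subadditive in $t$.

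Set $\tau=\lceil b^{-1/2}\rceil$, which is at most $2b^{-1/2}$ because $b\le2$. For $t\le\tau$,

$$\delta_t(G)\le\tau\sqrt{2\Sigma}+7\sqrt{\Sigma/b}\le10\sqrt{\Sigma/b}.$$

Subadditivity gives $\delta_t(G)\le10\sqrt{\lceil t/\tau\rceil\Sigma/b}$ for every $t$. Consequently $\delta_t(A)\le17\sqrt{\lceil t/\tau\rceil\Sigma/b}$. For $t\ge b^{-1/2}$ we have $\lceil t/\tau\rceil\le2t\sqrt b$, so $\tfrac12\delta_t(A)^2\le289\,t\Sigma/\sqrt b$. $\square$

## B Recovery analysis

### B.1 Proof of Lemma 1

*Proof.* We first show that $\widehat L\succeq\widetilde L$. This is the standard comparison between a resolvent and that of the additive reversibilization (see Bierkens, 2016).

The two operators agree at $\gamma=0$. For $\gamma>0$, let $X=I-\gamma P$. Its self-adjoint part $B=I-\gamma P_{\rm alt}$ is positive definite. Writing $f=Xg$, we have

$$\langle f,X^{-1}f\rangle=\langle f,g\rangle=\langle g,Bg\rangle=2\langle f,g\rangle-\langle g,Bg\rangle\le\langle f,B^{-1}f\rangle.$$

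The quadratic forms of $\widehat L$ and $\widetilde L$ are those of $\gamma^{-1}(I-(1-\gamma)X^{-1})$ and $\gamma^{-1}(I-(1-\gamma)B^{-1})$, respectively. This proves the comparison.

Since $Hb\le1$, we have $h(b)\ge Hb/2$. Thus $\widehat L\succeq\tfrac12Hb\,(I-\Pi)$, which gives the first inequality of the lemma.

For the second, $0\preceq\widehat L\preceq2I$ implies

$$\langle f,\widehat Lf\rangle\le2\langle\Pi f,\widehat L\Pi f\rangle+4\|(I-\Pi)f\|^2.$$

Average over an orthonormal basis of $V$ and use $\Pi\Pi_V\Pi\preceq\Pi$. $\square$

### B.2 Proof of Theorem 2

*Proof.* For a candidate with basis $(f_i)$, a pair contributes $\frac1{2k}\sum_i(f_i(s)-f_i(s'))^2\in[0,2M^2]$. Draw

$$Q=\big\lceil8M^4b^{-2}\varepsilon^{-4}\log(40|\mathcal F|)\big\rceil$$

pairs. By Hoeffding's inequality, all empirical energies are within $b\varepsilon^2/2$ of their means with probability at least $0.95$. The selected candidate then has energy within $b\varepsilon^2$ of the minimum over $\mathcal F$.

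A pair costs $1+H\le2/b$ queries in expectation. By Markov's inequality, stopping after twenty times the expected total adds at most $0.05$ to the failure probability.

*Part 1.* Let $\alpha_i=\|\Pi_Vu_i\|^2$. Then $\sum_{i>k}\alpha_i=\sum_{i\le k}(1-\alpha_i)=k\,\mathrm{err}(V)$, and

$$k\big(\widetilde{\mathcal E}(V)-\widetilde{\mathcal E}(U)\big)=\sum_{i>k}h(\lambda_i)\alpha_i-\sum_{i\le k}h(\lambda_i)(1-\alpha_i).$$

Since $h$ is increasing and nonnegative, $\widetilde{\mathcal E}(V)-\widetilde{\mathcal E}(U)$ lies between $(h(b)-h(b/2))\,\mathrm{err}(V)$ and $h(2)\,\mathrm{err}(V)$. Hence

$$\mathrm{err}(\hat V)\le\frac{h(2)+b}{h(b)-h(b/2)}\,\varepsilon^2.\tag{2}$$

For $H=1/b$, we have $h(2)=2/(2-b)$, $h(b)=1/(2-b)$, and $h(b/2)=1/(3-b)$. The fraction in (2) equals $2(3-b)+b(2-b)(3-b)\le12$.

*Part 2.* For $H=1$, the two samplers have the same energy, and (2) gives $\mathrm{err}(\hat V)\le6\varepsilon^2/b$. This settles the first regime of Table 1.

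For $1\le H\le1/b$, Lemma 1 and (1) give

$$\mathrm{err}(\hat V)\le\frac{2}{Hb}\big(2\widehat{\mathcal E}(U)+5\varepsilon^2\big)\le\frac{10\varepsilon^2}{Hb}+\frac{4a}{b}\min\Big\{2H,\frac{300}{\sqrt b}\Big\}.$$

In the second regime, $H=\varepsilon/\sqrt a$ lies in $[1,1/b]$ and gives $18\varepsilon\sqrt a/b$. In the third, $H=1/b$ gives $10\varepsilon^2+1200a/b^{3/2}$. Finally, the error never exceeds $1$.

*Part 3.* To simulate a reverse query at $s$, draw stationary transitions $(x,x')$ until $x'=s$, and return $x$. This takes $2/d(s)$ queries in expectation. Every state of a DALLO walk has marginal law $d$, so a reverse step costs $\sum_sd(s)\cdot2/d(s)=2n$ queries on average. Apply Part 1 to the simulated pairs. $\square$

## C Proof of the lower bound

### C.1 Proof of Lemma 2

*Proof.* Each bundle has mass $2\phi T$, and $4\phi T=64bT\mu\le8\mu/T$. Thus hub $2$ has mass at least $\mu/2$, which exceeds its outflow $4\phi$ into lanes. Each outer hub has mass at least $7/16-4\mu/T>2/5$ and outflow $2\phi$. All self-loops are positive and every lane carries positive flow, so the chain is well defined and ergodic.

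*The second eigenvalue.* Let $f$ equal $1$ at hub $\sigma$ and $0$ at the other hubs. In a slow bundle $(x,y)$, interpolate $f$ linearly along the $T+1$ edges from $x$ to $y$ through each lane entered only from $x$. On every other lane, give $f$ its value at the exit hub.

Each slow bundle contributes at most $\phi/(T+1)+\phi/T$ to the sum

$$2\mathcal E(f)=\sum_{s,s'}J(s,s')\big(f(s)-f(s')\big)^2.$$

The fast bundles contribute nothing, so $\mathcal E(f)\le2\phi/T$. The two outer hubs alone force $\mathrm{Var}(f)\ge1/5$. Hence $\lambda_2\le10\phi/T$.

*Approximation by region indicators.* For an arbitrary $f$, let $\bar f\in W$ agree with $f$ at the hubs. Consider a lane that exits to $y$. Each of its $T$ states has mass equal to the lane's flow. At each of them, $(f(s)-f(y))^2$ is at most $T$ times the sum of squared increments along the lane and its exit edge. Summing gives

$$\|f-\bar f\|^2\le2T^2\mathcal E(f)\le\frac{\mathcal E(f)}{4b}.\tag{3}$$

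Taking $f=u_2$ gives $\mathrm{dist}(u_2,W)^2\le20\phi T$.

*The third eigenvalue.* Let $\sigma'$ be the other outer hub. The two entry edges of a shared lane between $2$ and $\sigma'$ contribute at least $\tfrac12\phi p_i(f(2)-f(\sigma'))^2$ to $2\mathcal E(f)$. Each of the two fast bundles has shared mass at least $1/2$. Therefore

$$\big(f(2)-f(\sigma')\big)^2\le4\mathcal E(f)/\phi.$$

Replacing the value of $\bar f$ on $R_2$ by $f(\sigma')$ gives an element of $V_\sigma$. The squared norm of this change is at most $4\mu\mathcal E(f)/\phi=\mathcal E(f)/(4b)$. Together with (3), this shows

$$\mathrm{dist}(f,V_\sigma)^2\le\mathcal E(f)/b\qquad\text{for every }f.$$

Since $\dim V_\sigma=2$, the Courant–Fischer theorem gives $\lambda_3\ge b$. Taking $f=u_2$ gives $\mathrm{dist}(u_2,V_\sigma)^2\le160\mu/T\le\mu/36$. $\square$

### C.2 Proof of Lemma 3

*Proof.* Let $D=\lceil2\log_2m\rceil$. Take nodes $x_0=1$ and $x_j=8Tj^2$ for $1\le j\le D$, with weights

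$$\omega_j=\prod_{i\ne j}\frac{x_i}{x_i-x_j},\qquad0\le j\le D.$$

Lagrange interpolation at zero gives

$$\sum_j\omega_jx_j^\ell=0\qquad\text{for }1\le\ell\le D.\tag{4}$$

We have $\omega_0\ge1$. For $j\ge1$,

$$|\omega_j|=\frac1{8Tj^2-1}\cdot\frac{2(D!)^2}{(D-j)!\,(D+j)!}\le\frac2{(8T-1)j^2}.$$

Hence $\sum_{j\ge1}|\omega_j|\le1/(2T)$. Put $S=\sum_j|\omega_j|/x_j\ge1$.

*The priors.* Divide the lanes into $m$ blocks of two. Each block independently draws an index $j$ with probability $|\omega_j|/(Sx_j)$. It then receives a weight vector $z=x_jv\in\mathbb R^4$, which lists the two $p$-weights followed by the two $q$-weights.

A shared block uses $v=v_0=(1,1,1,1)/2$. A private block uses $v_1=(1,0,0,1)$ or $v_2=(0,1,1,0)$, with equal probability. Under $\mathsf S_m$, a block is shared exactly when $\omega_j<0$. Under $\mathsf F_m$, it is shared exactly when $\omega_j>0$. Dividing all weights by $Z=\sum_{\rm blocks}x_j\ge m$ gives $p$ and $q$.

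Let $Y$ be the sum of $x_j$ over blocks with $\omega_j<0$. Then $\mathbb EY\le m/(2T)$ and $\mathrm{Var}(Y)\le m(8TD^2)^2$. By Chebyshev's inequality, $Y/Z\le1/T$ with probability $1-o(1)$. The shared mass is $Y/Z$ under $\mathsf S_m$ and $1-Y/Z$ under $\mathsf F_m$. This proves the first claim.

*Matching moments.* For a homogeneous polynomial $R$ of degree $\ell$,

$$\mathbb E_{\mathsf S}R(z)-\mathbb E_{\mathsf F}R(z)=\frac1S\Big(\sum_j\omega_jx_j^{\ell-1}\Big)\Big(\frac{R(v_1)+R(v_2)}2-R(v_0)\Big).$$

The last factor vanishes for $\ell\le1$. The sum vanishes for $2\le\ell\le D+1$, by (4). Thus all moments of $z$ of degree at most $D$ agree.

*Poisson counts.* Let $\beta=1/(64eTD)$. Suppose that each block reveals four independent Poisson counts with mean vector $\beta z$. Their total mean is at most $\Lambda=D/(4e)$. Given $z$, a count vector $\nu\in\mathbb N^4$ has probability

$$\sum_{i\ge0}\frac{(-\beta|z|_1)^i}{i!}\,\frac{(\beta z)^\nu}{\nu!}.$$

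Terms with $i+|\nu|_1\le D$ have the same expectation under both priors. By the multinomial theorem, the absolute values of all terms with $i+|\nu|_1=\ell$ sum to $(2\beta|z|_1)^\ell/\ell!$. The total variation distance for one block is therefore at most

$$\sum_{\ell>D}\frac{(2\Lambda)^\ell}{\ell!}\le\sum_{\ell>D}\Big(\frac{2e\Lambda}{\ell}\Big)^\ell\le2^{-D}\le m^{-2}.$$

For all $m$ blocks together it is at most $1/m$.

Given the weights, the total $p$-count and the total $q$-count are Poisson with mean $\beta Z\ge\beta m$. Both exceed $\beta m/2$ with probability $1-o(1)$. On that event, for $N\le\beta m/2$, list the counted lanes of each kind in random order and keep the first $N$. This yields $N$ independent samples from each of $p$ and $q$, which proves the second claim. $\square$

### C.3 Proof of Theorem 3

*Proof.* Let $T_0=6000$ and $b_0=1/(8T_0^2)$. Obtain $T$ by clipping $\lfloor\varepsilon/\sqrt a\rfloor$ to the interval $[T_0,\lfloor(8b)^{-1/2}\rfloor]$. Set

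$$\phi=\min\Big\{\frac{aT}{20},\ \frac{\varepsilon^2}{80T},\ 2b\Big\},\qquad\mu=\frac{\phi}{16b},\qquad m=\Big\lfloor\frac n{5kT}\Big\rfloor.$$

These values satisfy the hypotheses of Lemma 2.

If $\varepsilon/\sqrt a<T_0$, then $\min\{aT,\varepsilon^2/T\}=\varepsilon^2/T_0$. Otherwise this minimum equals $aT$, and $T\ge\frac12\min\{\varepsilon/\sqrt a,(8b)^{-1/2}\}$. In both cases $\mu\ge c_2\Delta$ for a universal $c_2>0$.

*The random instance.* Choose $\sigma\in\{1,3\}$ uniformly. Independently draw the two entry pairs between $\sigma$ and $2$ from $\mathsf S_m$, and the other two from $\mathsf F_m$. Call the draw *good* if the first two are slow and the other two are fast. This has probability $1-o(1)$.

Let $P^\oplus$ be the disjoint union of $r=\lfloor k/2\rfloor$ identical copies of this core chain, together with one absorbing state if $k$ is odd. Let $d$ be its stationary distribution that gives all components equal mass. The final chain is

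$$P=(1-\kappa)P^\oplus+\kappa\,\mathbf 1d^\top,\qquad\kappa=a/2.$$

It is ergodic and has at most $r(3+8mT)+1\le n$ states. For a subspace $V$ of core functions, let $V^\oplus$ be its direct sum over the copies, together with the indicator of the extra state if there is one. Then $\rho(V^\oplus,V'^\oplus)^2=r\rho(V,V')^2$.

*Admissibility.* On mean-zero functions, the Chung Laplacian of $P$ is $(1-\kappa)L^\oplus+\kappa I$, where $L^\oplus$ is the Chung Laplacian of $P^\oplus$. For a good draw, Lemma 2 gives

$$\lambda_k\le10\phi/T+\kappa\le a,\qquad\lambda_{k+1}\ge(1-\kappa)b+\kappa\ge b.$$

It also gives $U=U_0^\oplus$, where $U_0=\mathrm{span}\{\mathbf 1,u_2\}$ in the core.

The mean-zero functions in $W$ form a plane. Choose $\lceil\pi/\varepsilon\rceil$ unit vectors $f$ that span equally spaced lines in it. Let $\mathcal F$ consist of the spaces $\mathrm{span}\{\mathbf 1,f\}^\oplus$. The region masses do not depend on the entry pairs, so neither do these spaces or their orthonormal bases.

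Lemma 2 gives $\mathrm{dist}(u_2,W)\le\varepsilon/2$. The projection of $u_2$ onto $W$ is within angle $\varepsilon/2$ of a chosen line. By the triangle inequality, some candidate has error at most $r\varepsilon^2/k\le\varepsilon^2$. Every region has mass at least $\mu/k$, so $M^2\le k/\mu$. Good draws are therefore admissible and obey the stated size bounds.

*Indistinguishability.* Each query can be answered using independent randomness and at most one fresh sample from one of the eight entry vectors.

- A stationary query first selects a component, and then a hub or a bundle and position, with known probabilities. In a bundle, it draws the lane from $(p+q)/2$.
- A forward query is a stationary query with probability $\kappa$. Otherwise, it is deterministic at a lane state or the extra state. At a hub, it stays put or selects a bundle, with known probabilities, and then draws the lane from that bundle's $p$ or $q$.

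Thus any $N$-query forward learner can be simulated from $N$ samples of each entry vector. Since $1/T^2\ge8b$, the budget $N\le cbn/(k\log n)$ is at most $c_1m/(T\log m)$ for a sufficiently small universal $c$ and large $n$. By Lemma 3, every test of $\sigma$ based on the learner's output errs with probability at least $1/2-o(1)$.

*An accurate output identifies $\sigma$.* The metric $\rho$ depends on the unknown lane masses, so the test uses only the hubs and the extra state, whose masses are known. Let primes denote restriction to these states, and let $\rho'$ be the subspace metric with their weights. Enlarge $\hat V'$ to dimension $k$ if necessary. The test returns the $\sigma$ for which $(V_\sigma^\oplus)'$ is nearest to $\hat V'$.

Every hub carries at least half of its region. Hence the extension map $E:(V_\sigma^\oplus)'\to V_\sigma^\oplus$ has norm at most $\sqrt2$. Restriction does not increase distances between functions, so

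$$\rho'\big((V_\sigma^\oplus)',\hat V'\big)\le\|(I-\Pi_{\hat V})E\|_{\rm HS}\le\sqrt2\,\rho(V_\sigma^\oplus,\hat V).$$

Suppose that the draw is good and $\rho(\hat V,U)<\sqrt{r\mu}/6$. Lemma 2 gives $\rho(U,V_\sigma^\oplus)\le\sqrt{r\mu}/6$. Therefore

$$\rho'\big((V_\sigma^\oplus)',\hat V'\big)<\tfrac{\sqrt2}{3}\sqrt{r\mu}<\tfrac12\sqrt{r\mu}.$$

Within one copy, the normalized hub weights are $\big(\frac{1-\xi}2,\xi,\frac{1-\xi}2\big)$ for some $\xi\ge\mu/2$. The indicators of hubs $1$ and $3$ have correlation $-(1-\xi)/(1+\xi)$. Since $4\xi/(1+\xi)^2$ is increasing on $[0,1]$ and $\mu\le1/8$,

$$\rho'\big((V_1^\oplus)',(V_3^\oplus)'\big)^2=\frac{4r\xi}{(1+\xi)^2}\ge r\mu.$$

The test therefore returns the correct $\sigma$.

It follows that, with probability at least $1/2-o(1)$, the draw is good and

$$\mathrm{err}(\hat V)\ge\frac{r\mu}{36k}\ge\frac{c_2\Delta}{108}.$$

For large $n$, some good draw makes this happen with probability at least $1/3$. $\square$

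### C.4 Proof of Corollary 2

*Proof.* Theorem 2 gives both upper bounds.

For a lower bound of $\varepsilon^2$, take $2k$ equally likely states grouped into $k$ pairs. Let $A$ average within pairs, and set $P=(1-a)A+a\mathbf 1d^\top$. Then $\lambda_k=a$ and $\lambda_{k+1}=1$. Let $\mathcal F$ contain only the span of

$$\sqrt{1-\varepsilon^2}\,u_i+\varepsilon\,u_{k+i},\qquad i=1,\dots,k.$$

This instance is admissible, and every proper learner has error exactly $\varepsilon^2$ on it, with or without reverse queries.

For $b\le b_0$, Theorem 3 supplies the additional forward lower bound $c\Delta$. For $b>b_0$, we have $\Delta\le\varepsilon^2/b_0$, so the bound $\varepsilon^2$ already suffices. $\square$
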